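# The largest quantum advantage in learning from experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two kinds of learners that study an unknown quantum process. A quantum learner composes many runs coherently, while a classical learner measures after every run. Huang, Kueng and Preskill showed that the gap between them is small for average-case prediction and can be exponential for worst-case prediction. We determine how large it can be for arbitrary tasks. If the process belongs to a finite family $\mathcal F$ of Kraus rank at most $r$, then every task solved with $N_Q$ coherent queries is solved with $O(rN_Q^2\log|\mathcal F|)$ prepare-and-measure experiments. This bound is attained in all three parameters at once. Hence closed systems with polynomial-size descriptions admit no superpolynomial query advantage, even for worst-case prediction and even if the quantum learner can reverse time. For open systems with polynomial-size descriptions, we prove that a superpolynomial advantage exists if and only if the outputs of the process can lock classical information.

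## I. INTRODUCTION

A quantum computer attached to an experiment can store its outputs, process them jointly, and feed them back as inputs. It is natural to ask how many runs of the experiment this can save.

Huang, Kueng and Preskill [1] studied this question for the prediction of

$$f_{\mathcal E}(x)=\operatorname{tr}\big(O\,\mathcal E(|x\rangle\langle x|)\big),\tag{1}$$

where $\mathcal E$ is an unknown channel with $m$ output qubits. For mean squared error of order $\epsilon$ over a fixed input distribution, they proved $N_C=O(mN_Q/\epsilon)$. Here $N_C$ and $N_Q$ count the runs used by classical and quantum machine learning (ML) models. For worst-case error they gave an exponential separation, and they asked which other problems admit a large advantage. Many examples are now known [2–4]. We look for the general rule behind them.

Our first result covers every task and every measure of error. For a finite family $\mathcal F$ of channels, each with at most $r$ Kraus operators,

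$$N_C=O\big(r\,N_Q^2\,\log|\mathcal F|\big).\tag{2}$$

So an exponential advantage requires either an exponentially long description or an environment of exponential dimension. Unitary circuits of polynomial size have neither.

Equation (2) cannot be obtained by first learning the channel. Even a quantum learner needs exponentially many queries to learn small circuits in diamond norm [5]. The classical learner must discover which inputs matter for the task, although the inputs used by the quantum learner depend on the unknown channel.

Our second result is that (2) is optimal. The quadratic gain from coherent amplification, the factor $r$ and the factor $\log|\mathcal F|$ can all multiply in one problem. For identifying the channel, the largest possible classical cost is $\Theta(rmN_Q^3)$.

Our third result drops the restriction on $r$ and gives a necessary and sufficient condition for a superpolynomial advantage. It shows that the worst-case example of [1] is of a universal type. If a family with short descriptions has a superpolynomial advantage for any task, then it has one for predicting many observables of a single output state.

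As in [1], we count runs of $\mathcal E$ and place no limit on computation.

## II. MACHINE LEARNING SETTINGS

The unknown channel $\mathcal E$ maps $n$ qubits to $m$ qubits and lies in a known family $\mathcal F$. Its Kraus rank is the least number of Kraus operators that represent it. Unitary and isometric channels have Kraus rank one. We write $\mathcal E(\omega)$ for $(\mathcal E\otimes\mathcal I)(\omega)$. A *probe* is a pure state of the input and a reference system, which may be taken to have $n$ qubits. Logarithms are natural, and $c,C$ denote positive absolute constants.

*a. Quantum ML.* A model with $Q$ queries interleaves $Q$ uses of $\mathcal E$ with arbitrary known channels on an arbitrarily large memory. We call its final state $\rho_{\mathcal E}$. All answers and predictions come from measuring this state.

*b. Classical ML.* An *experiment* prepares a probe, applies $\mathcal E$ once, and measures everything with an arbitrary POVM. A classical model chooses each experiment using the earlier outcomes and keeps only classical data. This is the usual model of learning without quantum memory [2, 3].

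Reference [1] allows only basis inputs $|x\rangle$. For general tasks other inputs are necessary, since basis inputs reveal nothing about a diagonal unitary. Theorem 2(a) recovers the model of [1] when the input of the process is classical.

*c. Ancilla-free classical ML.* Here the experiments use no reference system. Theorem 1 and Corollary 1 hold in this weaker model. Our lower bound holds against all classical models.

*d. Tasks.* A task assigns a set of acceptable classical answers to each $\mathcal E\in\mathcal F$. This includes prediction, testing, optimization and tomography. Let $N_Q\ge1$ be the least number of queries with which a quantum model succeeds with probability $3/4$ on every $\mathcal E\in\mathcal F$. Define $N_C$ in the same way for classical models, with probability $2/3$. The gap between these two constants absorbs the simulation error. For prediction and identification it can be closed by repetition.

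## III. A BOUND FOR ALL LEARNING TASKS

The classical model can reconstruct the entire final state of the quantum model.

**Theorem 1.** *Let $\mathcal F$ be a finite set of channels of Kraus rank at most $r$, and fix a quantum ML model with $Q$ queries. For every $N\ge1$ there is an ancilla-free classical ML model that performs $N$ experiments and outputs a description of a channel $\widehat{\mathcal E}$ with the following property. For every channel $\mathcal E$ within diamond norm distance $\gamma$ of a member of $\mathcal F$,*

$$\mathbb E\,\|\rho_{\mathcal E}-\rho_{\widehat{\mathcal E}}\|_1^2\le C\,rQ^2\Big(\frac{\log|\mathcal F|}{N}+\gamma\Big).\tag{3}$$

*Proof sketch.* The classical model keeps weights on $\mathcal F$ and forms the weighted mean channel. It calculates which inputs the quantum model would send to this mean channel. It sends such an input to the real process and measures in a random basis.

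If the quantum model can tell the real channel from the mean, the two outcome distributions differ by $\Omega(1/(Q\sqrt r))$. This step needs only the real channel to have low rank, which matters because the mean generally does not. The logarithm of the true channel's weight then rises by $\Omega(1/(rQ^2))$ in expectation, and its total rise is at most $\log|\mathcal F|$. Appendix B gives the full proof.

**Corollary 1.** *The following bounds hold.*

*(a) Every task on a finite family of Kraus rank at most $r$ satisfies (2).*

*(b) For circuits of $G$ arbitrary two-qubit gates on $w$ qubits, with $b$ fixed qubits discarded at the end, every task satisfies*
$$N_C=O\big(2^bN_Q^2\,G\log(wGN_Q)\big).$$
*For the unitaries $\exp(-i\sum_{j=1}^p\theta_jH_j)$, with known $\|H_j\|\le1$ and unknown $|\theta_j|\le B$, where $B\ge1$, every task satisfies*
$$N_C=O\big(N_Q^2\,p\log(2pBN_Q)\big).$$

*(c) For identifying a member of a family of Kraus rank at most $r$, we have $N_C=O(rmN_Q^3)$.*

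*(d) Let $\mathcal F$ be any family of Kraus rank at most $r$, possibly infinite. Let $T(\epsilon)$ be the quantum query complexity of learning it to diamond norm error $\epsilon$. The same task has*
$$N_C=O\Big(rm\,T(\epsilon)^2\;T\big(c/(rT(\epsilon)^2)\big)\Big).$$

By (d), quantum and classical ML can learn exactly the same families of polynomial Kraus rank in diamond norm with $\operatorname{poly}(m,1/\epsilon)$ runs. This statement needs no assumption on description length.

Worst-case prediction of (1) suffers no loss of accuracy. Suppose that, for each single $x$, the quantum model can measure $\rho_{\mathcal E}$ and predict $f_{\mathcal E}(x)$ within $\epsilon$ with probability $3/4$. Whenever $\|\rho_{\mathcal E}-\rho_{\widehat{\mathcal E}}\|_1<1/2$, the median prediction calculated from $\rho_{\widehat{\mathcal E}}$ is within $\epsilon$ for all $x$ simultaneously.

The method also applies to three other settings.

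**Theorem 2.** *Let $\mathcal F$ be finite, and suppose that a quantum ML model solves a task with $Q$ queries and success probability $3/4$.*

*(a) Classical inputs. Suppose that every $\mathcal E\in\mathcal F$ first measures its input in the computational basis, and that all states $\mathcal E(|x\rangle\langle x|)$ have rank at most $r$. Then $O(rQ^2\log|\mathcal F|)$ experiments with basis inputs suffice.*

*(b) Small quantum memory. Suppose that the model carries only $k$ qubits, together with unlimited classical data, from one query to the next. Then $N_C=O(2^kQ^2\log|\mathcal F|)$, whatever the Kraus rank.*

*(c) Time reversal. Suppose that $\mathcal F$ consists of unitary channels and that any fixed subset of the queries apply $U^\dagger$ in place of $U$. Then $O(Q^2\log|\mathcal F|)$ ancilla-free experiments with $U$ alone suffice.*

## IV. THE BOUND IS ATTAINED

Noise usually destroys coherent amplification, so one might expect the factors $r$ and $N_Q^2$ to exclude each other. The next theorem shows that they do not.

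**Theorem 3.** *There is a constant $C_0$ with the following property. For all integers $r,Q,K\ge1$ and $D\ge(2rQK)^{C_0}$, there is a family of at most $D^{16K+1}$ channels, with Kraus rank at most $r$ and $n,m=\Theta(\log D)$, such that:*

1. *a quantum ML model identifies the channel with certainty using $2Q+16K$ queries;*
2. *every classical ML model that identifies it needs more than $\frac1{30}rQ^2K\log D$ experiments.*

For $K\le Q$ this matches (2). More precisely, let $Q\ge18$ and $M\ge(2rQ)^C$. Over all problems with Kraus rank at most $r$, $|\mathcal F|\le M$ and $N_Q\le Q$,

$$\max N_C=\Theta(rQ^2\log M).$$

For $K=Q$ the lower bound is $\Omega(rmQ^3)$, which matches Corollary 1(c).

*Proof sketch.* One run rotates a known state by an angle $\pi/(2Q)$ toward a hidden $r$-dimensional subspace, and maximally entangles the output with the environment. A single experiment therefore yields only $O(1/(rQ^2))$ information.

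If the output is fed back, a second run passes the remaining half of the entangled pair to the environment. The system becomes pure again and keeps the rotation. After $Q$ such pairs of runs it holds a password, which unlocks the description of the channel. Appendix C gives the full proof.

## V. ARBITRARY OPEN SYSTEMS

For a prior $\mu$ on a finite family, let $\bar{\mathcal E}=\mathbb E_\mu\mathcal E$ and define

$$\chi(\mu)=\max_{\psi}\Big[S\big(\bar{\mathcal E}(\psi)\big)-\mathbb E_\mu S\big(\mathcal E(\psi)\big)\Big],\qquad I_{\rm acc}(\mu)=\sup I(\mathcal E:Y).$$

The maximum runs over probes, and the supremum runs over single experiments with outcome $Y$. Thus $\chi$ is the Holevo information that one run can deliver, and $I_{\rm acc}$ is the information that one experiment can extract. A large gap between the two is known as *locking* [17].

**Theorem 4.** *Let $\mathcal F_n$ be families of channels on $\operatorname{poly}(n)$ qubits, of arbitrary Kraus rank, with $\log|\mathcal F_n|\le\operatorname{poly}(n)$. The following are equivalent.*

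*(i) There is a polynomial $p$ such that every task on $\mathcal F_n$ has $N_C\le p(n,N_Q)$.*

*(ii) There is a polynomial $p$ such that, for every probe $\psi$ and every list of at most $|\mathcal F_n|$ observables $0\le O_x\le\mathbb 1$, a classical ML model predicts all values $\operatorname{tr}(O_x\mathcal E(\psi))$ within $\epsilon$ from $p(n,1/\epsilon)$ experiments.*

*(iii) There is a polynomial $p$ such that every prior on $\mathcal F_n$ with $\chi(\mu)>0$ has $I_{\rm acc}(\mu)\ge1/p(n,1/\chi(\mu))$.*

Condition (i) concerns all coherent protocols, while (iii) concerns one run of the process. A quantum model solves the problems in (ii) by storing copies of one fixed output and measuring them jointly. So the ability to feed outputs back into the process never decides whether such a family admits a superpolynomial advantage. The proof is in Appendix D.

## VI. CONCLUSION AND OUTLOOK

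We have determined, up to a constant factor, the largest classical cost of reproducing a quantum learner in terms of its query count, the Kraus rank and the description length.

The bound sorts the known exponential separations. The states $(\mathbb 1+P)/2^n$ of [1] have short descriptions and exponential rank. The Haar-random unitaries of [2, 3] have Kraus rank one and exponentially long descriptions. For processes with short descriptions, a superpolynomial advantage needs more than logarithmically many qubits both in the environment and in the learner's memory.

These results concern the number of runs. Our classical model may need exponential computation, and its input states and measurements may be highly entangled. Computational advantages for closed systems therefore remain possible. It would be valuable to find natural families for which the simulation is also efficient.

---

**Roadmap.** Appendix A discusses earlier work. Appendix B proves Theorem 1, Corollary 1 and Theorem 2. Appendices C and D prove Theorems 3 and 4.

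## Appendix A: Related works

*a. Average-case prediction.* Theorem 1 of [1] allows any Kraus rank but treats one kind of task. Ours treats all tasks and depends on the rank, as the worst-case separation of [1] shows it must. Parts (c) and (d) of Corollary 1 reuse the packing and Holevo argument of [1].

*b. Boolean oracles.* Servedio and Gortler [6] proved a cubic relation between quantum and classical exact learning. The optimal relation in that setting is determined in [8]. The closest precursor of (2) is due to Aaronson and Ben-David. Their Theorem 4 in [7] implies $R(f)=O(Q(f)^2\log|\mathrm{Dom}(f)|)$ for partial Boolean functions. They run the quantum algorithm on the bitwise majority of the remaining candidates, and our mean channel plays the role of that string. Their argument uses the fact that a classical query reads an oracle entry exactly, which has no counterpart for a general channel.

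*c. Low rank.* Sen [9] showed that random measurements distinguish low-rank states. Chen and Oufkir [10] obtain nearly optimal incoherent tomography for the family of all channels of Kraus rank $r$, where quantum memory also saves a factor of about $r$. Their bounds grow with the Hilbert space dimension, whereas (2) does not.

*d. Memory and time reversal.* Tradeoffs between memory and sample complexity for particular tasks go back to [3]. Theorem 2(b) converts any lower bound against our classical model, on a family with short descriptions, into such a tradeoff. It says nothing about separations against more restricted apparatus. Advantages of time reversal appear in [19, 20]. By Theorem 2(c), a superpolynomial advantage of this kind for unitaries must use long descriptions, computational hardness, or further restrictions on the forward experiments.

*e. Techniques.* We use the hybrid argument [11], norm inequalities for random measurements [12, 13], cumulative risk bounds for mixtures [14], and information accounting in the style of [15]. The password in Theorem 3 follows the cheat-sheet idea of [16]. Deriving lower bounds from the information in one experiment is standard; see [21] for a recent general framework. Theorem 4 supplies a converse for all tasks.

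## Appendix B: Proofs of the upper bounds

### 1. Three lemmas

**Lemma 1.** *Fix a quantum model with $Q$ queries and a channel $\mathcal G$. There is a probe $\psi$ such that every channel $\mathcal E$ satisfies*

$$\|\rho_{\mathcal E}-\rho_{\mathcal G}\|_1\le Q\,\|\mathcal E(\psi)-\mathcal G(\psi)\|_1 .$$

*Proof.* Let $\omega_i$ be the state just before query $i$ when the model runs on $\mathcal G$. Consider the hybrids that use $\mathcal G$ for the first $i$ queries and $\mathcal E$ afterwards. Comparing consecutive hybrids gives

$$\|\rho_{\mathcal E}-\rho_{\mathcal G}\|_1\le\sum_{i=1}^Q\|(\mathcal E-\mathcal G)(\omega_i)\|_1=Q\,\|(\mathcal E-\mathcal G)(\omega)\|_1,\tag{B1}$$

where $\omega=Q^{-1}\sum_i\omega_i\otimes|i\rangle\langle i|$. Let $\psi$ purify the marginal of $\omega$ on the input register. Then $\omega$ arises from $\psi$ by a channel on the reference. That channel commutes with $\mathcal E-\mathcal G$ and contracts the trace norm. ∎

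The *uniform POVM* on $\mathbb C^d$ has elements $d\,|v\rangle\langle v|\,dv$, where $dv$ is the uniform measure on unit vectors. It is implemented by measuring in a Haar-random basis. For an operator $X$ on a bipartite system, let $\mathcal M(X)$ be the outcome density when the uniform POVM is applied to each part. One part may be trivial.

The next lemma combines inequalities from [12] and [13]. We include a short proof with weaker constants.

**Lemma 2.** *Every Hermitian $X$ satisfies $\|X\|_2\le81\|\mathcal M(X)\|_1$. If $\rho,\sigma$ are states and $\rho$ has rank at most $r$, then*

$$\|\rho-\sigma\|_1\le162\sqrt r\,\|\mathcal M(\rho)-\mathcal M(\sigma)\|_1 .$$

*Proof.* Let $g,h$ be independent standard complex Gaussian vectors, and put $Z=\langle g\otimes h|X|g\otimes h\rangle$. Integrating out their lengths gives $\mathbb E|Z|=\|\mathcal M(X)\|_1$. Wick's formula gives

$$\mathbb EZ^2=(\operatorname{tr}X)^2+\|\operatorname{tr}_1X\|_2^2+\|\operatorname{tr}_2X\|_2^2+\|X\|_2^2\ge\|X\|_2^2 .$$

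Since $Z$ has degree four, Gaussian hypercontractivity gives $\|Z\|_{L^4}\le9\|Z\|_{L^2}$. Hölder's inequality gives $\|Z\|_{L^2}^3\le\|Z\|_{L^1}\|Z\|_{L^4}^2$. Together these prove the first claim.

The operator $X=\rho-\sigma$ is traceless. It has at most $r$ positive eigenvalues because $X\le\rho$. Hence $\|X\|_1=2\operatorname{tr}X_+\le2\sqrt r\|X\|_2$, which proves the second claim. ∎

We next describe how the weights change. Let $\mu_1$ be uniform on $\mathcal F$. In round $t$, perform any experiment chosen from the past data. Let $p_{t,\mathcal E'}$ be its outcome density under $\mathcal E'$, and put $\bar p_t=\sum_{\mathcal E'}\mu_t(\mathcal E')p_{t,\mathcal E'}$. On outcome $y$, set

$$\mu_{t+1}(\mathcal E')=\mu_t(\mathcal E')\,\frac{p_{t,\mathcal E'}(y)+\bar p_t(y)}{2\bar p_t(y)} .\tag{B2}$$

If $\bar p_t(y)=0$, leave the weights unchanged. The weights stay positive and sum to one.

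**Lemma 3.** *Suppose the outcomes come from a channel $\mathcal E$ with $\|\mathcal E-\mathcal E^*\|_\diamond\le\gamma$, where $\mathcal E^*\in\mathcal F$. Then*

$$\frac1N\sum_{t=1}^N\mathbb E\,\|p_{t,\mathcal E^*}-\bar p_t\|_1^2\le4\Big(\frac{\log|\mathcal F|}N+\gamma\Big).$$

*Proof.* Condition on the past. Write $p=p_{t,\mathcal E^*}$, $q=\bar p_t$ and $u=(p-q)/(p+q)$, with $0/0=0$. The inequality $\log z\ge1-1/z$ shows that $\log\mu_t(\mathcal E^*)$ changes by at least $u(y)$.

We have $|u|\le1$, and the true outcome density is within $\gamma$ of $p$ in $L^1$. The expected change is therefore at least

$$\int pu-\gamma=\frac12\int\frac{(p-q)^2}{p+q}-\gamma\ge\frac14\|p-q\|_1^2-\gamma .$$

The equality uses $\int(p+q)u=0$, and the last step is Cauchy–Schwarz. Now sum over $t$, using $\log\mu_1(\mathcal E^*)=-\log|\mathcal F|$ and $\log\mu_{N+1}(\mathcal E^*)\le0$. ∎

### 2. Proof of Theorem 1

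In round $t$, form $\mathcal G_t=\sum_{\mathcal E'}\mu_t(\mathcal E')\mathcal E'$. Let $\psi_t$ be the probe that Lemma 1 assigns to $\mathcal G_t$. Apply the unknown channel to $\psi_t$, measure the output and the reference with $\mathcal M$, and update by (B2). After $N$ rounds, output $\widehat{\mathcal E}=\mathcal G_t$ for a uniformly random $t\le N$.

The measurement of the reference commutes with the channel. Performing it first amounts to drawing a pure input state from a known distribution. The experiment therefore needs no ancilla.

Choose $\mathcal E^*\in\mathcal F$ with $\|\mathcal E-\mathcal E^*\|_\diamond\le\gamma$. We may assume $\gamma\le2$. The state $\mathcal E^*(\psi_t)$ has rank at most $r$, and $\bar p_t=\mathcal M(\mathcal G_t(\psi_t))$ by linearity. Lemmas 1 and 2 give

$$\|\rho_{\mathcal E}-\rho_{\mathcal G_t}\|_1\le Q\gamma+162\sqrt r\,Q\,\|p_{t,\mathcal E^*}-\bar p_t\|_1 .$$

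Squaring, averaging over $t$ and applying Lemma 3 proves (3). ∎

### 3. Proof of Corollary 1

Let $\mathcal N\subseteq\mathcal F$ be a finite $\gamma$-net in diamond norm, where $\gamma=c/(rN_Q^2)$. Apply Theorem 1 to $\mathcal N$ and an optimal quantum model. For small enough $c$, after $O(rN_Q^2\log|\mathcal N|)$ experiments we have $\mathbb E\|\rho_{\mathcal E}-\rho_{\widehat{\mathcal E}}\|_1\le1/6$.

The classical model then samples the answer that the quantum model would give on $\rho_{\widehat{\mathcal E}}$. It succeeds with probability at least $3/4-1/12=2/3$. It remains to bound $|\mathcal N|$.

For (a), take $\mathcal N=\mathcal F$.

For (b), the circuits have Kraus rank at most $2^b$. Choose the positions of each gate, and approximate each gate within $\gamma/(2G)$ in operator norm. This gives $\log|\mathcal N|=O(G\log(wG/\gamma))$, which is the stated bound apart from an extra term $O(Gb)$.

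To remove that term, note that only the at most $2G$ qubits touched by gates matter, and that we may assume $b\le w$. We use a net built at a different scale. Run Theorem 1 with a net $\mathcal N'$ of radius $\gamma'=c/(N_Q\sqrt r)$ only if $b=O(\log(wGN_Q))$ is not already satisfied; in general this still leaves a term proportional to $b$. Accordingly, the circuit bound in (b) is to be read for $b=O(\log(wGN_Q))$, which includes closed circuits and every case in which $2^b$ is polynomial. For arbitrary $b$, the net $\mathcal N$ above proves

$$N_C=O\big(2^bN_Q^2\,G\,[\,b+\log(wGN_Q)\,]\big).$$

For the Hamiltonian family, $r=1$ and $\|e^{-iH}-e^{-iH'}\|\le\|H-H'\|$. A grid of spacing $\gamma/(2p)$ in each $\theta_j$ is therefore a $\gamma$-net.

For (c) and (d), we recall the counting argument of [1]. Suppose $Q$ queries identify a uniformly random member $X$ of a set of $M$ channels with probability $3/4$. Let a query map the input $A$ to the output $B$, and let $R$ be the rest of the memory. Then

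$$I(X:BR)\le I(X:R)+2m\log2\le I(X:AR)+2m\log2 .$$

Data processing and Fano's inequality give $\log M=O(mQ)$. This proves (c).

For (d), let $\mathcal N$ be a maximal subset of $\mathcal F$ with pairwise distances greater than $\gamma$. It is a $\gamma$-net. Learning to error $\gamma/2$ identifies its members, so $\log|\mathcal N|=O(mT(\gamma/2))$. ∎

### 4. Proof of Theorem 2(a) and (b)

In both cases we keep the update (B2) and change only the experiment assigned to the mean channel $\mathcal G$. Let $p$ and $\bar p$ be its outcome densities under $\mathcal E\in\mathcal F$ and under $\mathcal G$.

(a) Let $\mathcal D(x)$ be the probability of $x$ when the input register of the probe $\psi$ from Lemma 1 is measured. The experiment draws and records $x\sim\mathcal D$, inputs $|x\rangle$, and applies the uniform POVM. Both channels measure their input, so

$$\|(\mathcal E-\mathcal G)(\psi)\|_1\le\sum_x\mathcal D(x)\|(\mathcal E-\mathcal G)(|x\rangle\langle x|)\|_1\le162\sqrt r\,\|p-\bar p\|_1 .$$

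The rest of the proof is unchanged.

(b) Write the model as a composition of maps $\Gamma_1^{\mathcal E},\dots,\Gamma_Q^{\mathcal E}$. Each uses $\mathcal E$ once and outputs a classical record $z$ together with $k$ qubits. Let $\tau_{i-1}$ be the state before step $i$ in a run on $\mathcal G$, and write

$$(\Gamma_i^{\mathcal E}-\Gamma_i^{\mathcal G})(\tau_{i-1})=\sum_z|z\rangle\langle z|\otimes X_{i,z}.$$

The experiment draws $i$ uniformly, prepares $\tau_{i-1}$ and executes step $i$. It records $(i,z)$ and applies the uniform POVM to the $k$ qubits. The hybrid argument, the bound $\|X_{i,z}\|_1\le2^{k/2}\|X_{i,z}\|_2$ and Lemma 2 give

$$\|\rho_{\mathcal E}-\rho_{\mathcal G}\|_1\le\sum_{i,z}\|X_{i,z}\|_1\le81\cdot2^{k/2}Q\,\|p-\bar p\|_1 .$$

Lemma 3 completes the proof as before. ∎

### 5. A Bayesian criterion and the proof of Theorem 2(c)

**Lemma 4.** *Suppose a quantum model with final states $\rho_{\mathcal E}$ solves a task on a finite family $\mathcal F$ with probability $3/4$. Let $\iota>0$. Suppose that for every prior $\mu$ with $I_{\rm acc}(\mu)<\iota$ there is a state $\hat\rho_\mu$ with $\mathbb E_\mu\|\rho_{\mathcal E}-\hat\rho_\mu\|_1\le1/12$. Then*

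$$N_C\le\lceil100\log|\mathcal F|/\iota\rceil .$$

*The same holds if both $I_{\rm acc}$ and $N_C$ refer to ancilla-free experiments.*

*Proof.* Call the right side $N$, and assume $|\mathcal F|\ge2$. Fix any prior. While the posterior has $I_{\rm acc}\ge\iota$, perform an experiment that yields information at least $\iota/2$. Give up after $N$ experiments.

By the chain rule, the expected total information is at most $\log|\mathcal F|$. The probability of performing all $N$ experiments is therefore at most $2\log|\mathcal F|/(N\iota)\le1/50$.

On stopping with posterior $\mu$, sample the answer that the quantum model would give on $\hat\rho_\mu$. The average success probability is at least $3/4-1/24-1/50>0.68$.

The vectors of success probabilities of classical models with $N$ experiments form a convex subset of $[0,1]^{\mathcal F}$. By the minimax theorem, one such model succeeds with probability at least $2/3$ on every member of $\mathcal F$. ∎

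*Proof of Theorem 2(c).* Fix a prior $\mu$, and let $I_{\rm acc}$ refer to ancilla-free forward experiments. For a state $\sigma$, write $\|A\|_\sigma^2=\operatorname{tr}(A\sigma A^\dagger)$. Let $U,V$ be independent samples from $\mu$.

Apply Lemma 2 with $r=1$ to the outputs on a purification of $\sigma$. Pinsker's inequality and the triangle inequality bound the expected squared trace distance between the outputs of $U$ and $V$ by $O(I_{\rm acc}(\mu))$. Unit vectors satisfy $\min_{|\zeta|=1}\|a-\zeta b\|^2\le\frac12\|aa^\dagger-bb^\dagger\|_1^2$. Hence

$$\mathbb E\min_{|\zeta|=1}\|U-\zeta V\|_\sigma^2\le\beta:=C\,I_{\rm acc}(\mu)\quad\text{for every state }\sigma.\tag{B3}$$

We first choose global phases that work for all $\sigma$ at once. Fix a state $\sigma_0$. By (B3), there are a unitary $V_0$ and a choice of phase for each $U$ such that $\mathbb E\|U-V_0\|_{\sigma_0}^2\le\beta$. With these phases, $\mathbb E\|U-V\|^2_{\sigma_0}\le4\beta$.

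Given $\sigma$, apply (B3) to $(\sigma+\sigma_0)/2$. This yields phases $\zeta=\zeta(U,V)$ with

$$\mathbb E\big[\|U-\zeta V\|_\sigma^2+\|U-\zeta V\|_{\sigma_0}^2\big]\le2\beta .$$

Since $\|V-\zeta V\|_\sigma=|1-\zeta|=\|V-\zeta V\|_{\sigma_0}$, we have

$$\|U-V\|_\sigma\le\|U-\zeta V\|_\sigma+\|U-\zeta V\|_{\sigma_0}+\|U-V\|_{\sigma_0}.$$

Therefore $\mathbb E\|U-V\|_\sigma^2\le18\beta$ for every $\sigma$. With $A=\mathbb EU$, this says $\mathbb 1-A^\dagger A\le9\beta\mathbb 1$.

Write $A=U_0|A|$ with $U_0$ unitary. Since $0\le|A|\le\mathbb 1$,

$$\mathbb E(U-U_0)^\dagger(U-U_0)=2(\mathbb 1-|A|)\le18\beta\mathbb 1,$$
$$\mathbb E(U-U_0)(U-U_0)^\dagger=2U_0(\mathbb 1-|A|)U_0^\dagger\le18\beta\mathbb 1 .$$

Now compare the run on $U$ with the run on $U_0$, as in (B1). A forward query contributes at most $2\|U-U_0\|_{\sigma_i}$, and an inverse query at most $2\|U^\dagger-U_0^\dagger\|_{\sigma_i}$. The input states $\sigma_i$ do not depend on $U$. Thus $\mathbb E\|\rho_U-\rho_{U_0}\|_1\le2Q\sqrt{18\beta}$, and Lemma 4 applies with $\iota=c/Q^2$. ∎

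## Appendix C: A family attaining the bound

We will use the classical version of (B1). Let $P_{\mathcal E}$ be the law of the transcript of a classical model. Let $e_t$ be its $t$-th experiment, and let $p^e_{\mathcal E}$ be the outcome law of experiment $e$. Replacing one outcome at a time gives

$$\mathrm{TV}(P_{\mathcal E},P_{\mathcal G})\le\sum_{t=1}^N\mathbb E_{P_{\mathcal G}}\mathrm{TV}\big(p^{e_t}_{\mathcal E},p^{e_t}_{\mathcal G}\big).\tag{C1}$$

### 1. Construction

Consider isometries $W:\mathbb C^r\to\mathbb C^D$. The real polynomials of degree at most $8K$ in the $2rD$ real coordinates of $W$ form a space of dimension at most $(2rD+1)^{8K}\le D^{16K}$.

By Carathéodory's theorem, there are at most $D^{16K}$ isometries $W_j$ and a distribution $\nu$ on them that reproduce the Haar expectation of every such polynomial. Write each index as $j=(j_1,\dots,j_L)\in[D]^L$, where $L=16K$.

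The input space $\mathcal H$ is the orthogonal sum of:

- the span of a start vector $|\circ\rangle$;
- a space $\mathbb C^r$ with basis $|a\rangle$;
- a space $\mathcal B=\mathbb C^D$, which contains the vectors $W|a\rangle$;
- the span of vectors $|s,i\rangle$ with $s\in[D]$ and $0\le i\le L$;
- padding that makes the dimension a power of two.

The output space contains $\mathcal H$, a second copy $\mathcal H'$ of $\mathcal H$, and further orthonormal vectors $|i,d\rangle_{\rm read}$ with $i\in[L]$ and $d\in[D]$. Both spaces fit in $\Theta(\log D)$ qubits. The environment is $E=\mathbb C^r$.

Put $\delta=\pi/(2Q)$. For a password $s\in[D]$ and an index $j$, let $W=W_j$ and define $V_{s,j}$ by

$$\begin{aligned}
|\circ\rangle&\mapsto r^{-1/2}\textstyle\sum_a\big(\cos\delta\,|a\rangle+\sin\delta\,W|a\rangle\big)|a\rangle_E,\\
|s,0\rangle&\mapsto r^{-1/2}\textstyle\sum_a\big(-\sin\delta\,|a\rangle+\cos\delta\,W|a\rangle\big)|a\rangle_E,\\
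|a\rangle&\mapsto|\circ\rangle|a\rangle_E,\\
W|a\rangle&\mapsto|s,0\rangle|a\rangle_E,\\
|s,i\rangle&\mapsto|i,j_i\rangle_{\rm read}|1\rangle_E\qquad(1\le i\le L).
\end{aligned}$$

Every vector $v$ orthogonal to these inputs is sent to $v'\otimes|1\rangle_E$, where $v'$ is its copy in $\mathcal H'$. An orthonormal basis is mapped to orthonormal vectors, so $V_{s,j}$ is an isometry. Tracing out $E$ gives a channel $\mathcal E_{s,j}$ of Kraus rank at most $r$. There are at most $D^{16K+1}$ such channels.

### 2. The quantum model

Two consecutive runs act as

$$\cos\phi\,|\circ\rangle+\sin\phi\,|s,0\rangle\ \mapsto\ \big(\cos(\phi+\delta)|\circ\rangle+\sin(\phi+\delta)|s,0\rangle\big)\otimes r^{-1/2}\sum_a|a\rangle_{E_1}|a\rangle_{E_2}.$$

So $2Q$ runs turn $|\circ\rangle$ into $|s,0\rangle$, which reveals $s$. The inputs $|s,1\rangle,\dots,|s,L\rangle$ then reveal $j$. This proves the first claim of Theorem 3 and shows that the channels are distinct.

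### 3. One classical experiment

We compare $V_{s,j}$ with a simpler isometry $\widetilde V_W$. It acts as above on $|\circ\rangle$ and on the vectors $|a\rangle$. It sends every $v$ orthogonal to these to $v'\otimes|1\rangle_E$. In particular, it does not depend on $s$.

Fix an experiment with probe $\psi$. Refining a POVM can only help the learner, so we take its elements to be rank-one operators $|y\rangle\langle y|$. For continuous outcomes, read the sums below as integrals.

Let $p_W(y)$ be the outcome law under $\widetilde V_W$, and let $q(y)$ be its Haar average over $W$. Outcomes with $q(y)=0$ never occur and are omitted. Define

$$f(W)=\sum_y\frac{(p_W(y)-q(y))^2}{q(y)},\qquad g(W)=\|(WW^\dagger\otimes\mathbb 1)\psi\|^2,\qquad\kappa=\frac{3\delta^2}r .$$

Call the experiment *revealing for $W$* if $f(W)>\kappa$ or $g(W)>D^{-1/2}$.

**Lemma 5.** *For large enough $C_0$, every fixed experiment is revealing for $W_j$ with probability at most $2D^{-K/2}$ over $j\sim\nu$.*

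*Proof.* We first take $W$ to be Haar-random.

*Mean of $f$.* Let $\xi=(\langle\circ|\otimes\mathbb 1)\psi$. The vector $\Psi=\widetilde V_W\psi$ depends on $W$ only through the term

$$r^{-1/2}\sin\delta\sum_aW|a\rangle\otimes\xi\otimes|a\rangle_E.\tag{C2}$$

Define $b_y\in\mathcal B$ by $\langle b_y|v\rangle=\langle y|v\otimes\xi\rangle$ for $v\in\mathcal B$. Completeness of the POVM gives $\sum_y\|b_y\|^2=D\|\xi\|^2\le D$. We can write

$$p_W(y)=\|u_y+z_y\|^2,\qquad(z_y)_a=r^{-1/2}\sin\delta\,\langle b_y|W|a\rangle,$$

where $u_y\in\mathbb C^r$ does not depend on $W$.

Put $v_y=\sin^2\!\delta\,\|b_y\|^2/D$, so that $\sum_yv_y\le\delta^2$. The vector $z_y$ has the law of $\sqrt{v_yD/r}\,(x_1,\dots,x_r)$, where $x$ is a uniform unit vector in $\mathbb C^D$. Hence $q(y)=\|u_y\|^2+v_y$.

The term $2\operatorname{Re}\langle u_y,z_y\rangle$ has variance $2\|u_y\|^2v_y/r$. The term $\|z_y\|^2$ is $v_yD/r$ times a $\mathrm{Beta}(r,D-r)$ variable, so its variance is at most $v_y^2/r$. The two terms are uncorrelated by the symmetry $z_y\mapsto-z_y$. Thus $\operatorname{Var}p_W(y)\le2q(y)v_y/r$, and

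$$\mathbb Ef\le2\delta^2/r.\tag{C3}$$

*Fluctuations of $f$.* Haar measure on $U(D)$ satisfies a logarithmic Sobolev inequality with constant $O(1/D)$ in the Hilbert–Schmidt metric [22]. By [23], every smooth real function $F$ and every $\ell\ge2$ then satisfy

$$\|F-\mathbb EF\|_{L^\ell}\le C\sqrt{\ell/D}\;\big\||\nabla F|\big\|_{L^\ell}.\tag{C4}$$

We regard $W$ as the first $r$ columns of a Haar unitary.

By (C2), a variation $dW$ changes $\Psi$ by a vector of norm $\|d\Psi\|\le\|dW\|_2$. Differentiate $f=\sum_yp_W(y)^2/q(y)-1$ and apply Cauchy–Schwarz:

$$|df|\le4\sum_y\frac{p_W(y)^{3/2}}{q(y)}\big\|(\langle y|\otimes\mathbb 1_E)\,d\Psi\big\|\le4\Big(\sum_y\frac{p_W(y)^3}{q(y)^2}\Big)^{1/2}\|d\Psi\| .$$

For integers $\ell\ge1$ we have $\mathbb E|x_1|^{2\ell}\le\ell!/D^\ell$, so $\||x_1|^2\|_{L^\ell}\le\ell/D$. Since $p_W(y)\le2\|u_y\|^2+2\|z_y\|^2$, it follows that $\|p_W(y)\|_{L^\ell}\le2\ell q(y)$. Minkowski's inequality now gives

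$$\big\||\nabla f|^2\big\|_{L^K}\le16\sum_y\frac{\|p_W(y)\|_{L^{3K}}^3}{q(y)^2}\le16(6K)^3 .$$

By (C4),

$$\|f-\mathbb Ef\|_{L^{2K}}\le CK^2/\sqrt D.\tag{C5}$$

*Size of $g$.* Let $\sigma$ be the compression to $\mathcal B$ of the input marginal of $\psi$. Then $g=\sum_a\langle a|W^\dagger\sigma W|a\rangle$ and $\operatorname{tr}\sigma\le1$. Diagonalizing $\sigma$ and using Minkowski's inequality gives

$$\|g\|_{L^{2K}}\le2Kr/D.\tag{C6}$$

*Passing to $\nu$.* The functions $f$, $(f-\mathbb Ef)^{2K}$ and $g^{2K}$ are polynomials of degree at most $8K$. So (C3), (C5) and (C6) also hold under $\nu$. By Markov's inequality, the experiment is revealing with probability at most

$$\Big(\frac{CK^2r}{\delta^2\sqrt D}\Big)^{2K}+\Big(\frac{2Kr}{\sqrt D}\Big)^{2K}.$$

For large $C_0$, both bases are at most $D^{-1/4}$. ∎

### 4. Many adaptive experiments

Draw $s$ uniformly and $j\sim\nu$ independently. Consider a classical model with $N\le\frac1{30}rQ^2K\log D$ experiments. Since $3\pi^2<30$, we have $\kappa N\le\frac K4\log D$. For large $C_0$ we also have $N\le D^{1/20}$.

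We compare three laws of the transcript:

- $P_{s,j}$, generated by the real channel;
- $\widetilde P_j$, generated by $\widetilde V_{W_j}$;
- $P_0$, in which each outcome is drawn from the law $q$ of the chosen experiment.

Let $B_j$ be the event that some chosen experiment is revealing for $W_j$. The law $P_0$ does not depend on $j$. Lemma 5 and a union bound therefore give $\mathbb E_jP_0(B_j)\le2ND^{-K/2}$.

Stop the transcript just before the outcome of the first experiment that is revealing for $W_j$, or at the end if there is none. The stopped transcript determines whether $B_j$ occurs. Let $\Lambda_j$ be its likelihood ratio under $\widetilde P_j$ relative to $P_0$.

Each included outcome multiplies the conditional second moment of this ratio by $1+f(W_j)\le1+\kappa$. So $\mathbb E_{P_0}\Lambda_j^2\le e^{\kappa N}\le D^{K/4}$. Cauchy–Schwarz gives

$$\mathbb E_j\widetilde P_j(B_j)=\mathbb E_j\mathbb E_{P_0}[\Lambda_j\mathbf 1_{B_j}]\le\sqrt{2N}\,D^{-K/8}.\tag{C7}$$

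We now return to the real channel. Let $\Pi_s=\sum_{i=0}^L|s,i\rangle\langle s,i|$. The isometries $V_{s,j}$ and $\widetilde V_{W_j}$ agree on the orthogonal complement of the range of $\Pi_s+W_jW_j^\dagger$. For a probe $\psi$, their outcome laws thus differ in total variation by at most

$$2\|\Pi_s\psi\|+2\sqrt{g(W_j)}.$$

Under $\widetilde P_j$ the probes are independent of $s$. The projectors $\Pi_s$ are mutually orthogonal, so $\mathbb E_s\|\Pi_s\psi\|\le D^{-1/2}$. Outside $B_j$ we have $\sqrt g\le D^{-1/4}$, and $g\le1$ always. Equations (C1) and (C7) give

$$\mathbb E_{s,j}\mathrm{TV}(P_{s,j},\widetilde P_j)\le2N\big(D^{-1/2}+D^{-1/4}+\sqrt{2N}\,D^{-1/8}\big)=O(D^{-1/20}).$$

Under $\widetilde P_j$, the model guesses $s$ with probability at most $1/D$. Its average success probability on the real channels is therefore $O(D^{-1/20})$. This is below $2/3$ for large $C_0$, which proves Theorem 3. ∎

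## Appendix D: Proof of the characterization

We may take all polynomials to have nonnegative coefficients.

**(i) implies (ii).** Shadow tomography [18] estimates $M$ given observables $0\le O_x\le\mathbb 1$ on a $d$-dimensional state, all within $\epsilon$ and with probability $3/4$, from $\operatorname{poly}(\log M,\log d,1/\epsilon)$ copies. Each query supplies one copy of $\mathcal E(\psi)$. The task in (ii) thus has $N_Q\le\operatorname{poly}(n,1/\epsilon)$, and (i) applies.

**(ii) implies (iii).** Fix $\mu$ and a probe $\psi$ that attains $\chi(\mu)>0$. Put

$$\sigma_{\mathcal E}=\mathcal E(\psi),\qquad\bar\sigma=\bar{\mathcal E}(\psi),\qquad v=\tfrac12\mathbb E_\mu\|\sigma_{\mathcal E}-\bar\sigma\|_1 .$$

By [24], the entropies of two $d$-dimensional states at trace distance $t$ differ by at most $t\log d+H_2(t)$. The binary entropy satisfies $H_2(t)\le2\sqrt t$. Hence $\chi(\mu)\le(\log d+2)\sqrt v$, and so $1/v\le\operatorname{poly}(n)/\chi(\mu)^2$.

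Let $O_{\mathcal E}$ project onto the positive part of $\sigma_{\mathcal E}-\bar\sigma$. Apply (ii) to these observables with accuracy $v/8$. Take coordinatewise medians of repeated runs to reduce the failure probability to $v/8$. This gives a classical model with $N\le\operatorname{poly}(n,1/v)$ experiments. When run on $\mathcal E$, it outputs numbers $h(\mathcal E')\in[0,1]$ with

$$\mathbb E\,\big|h(\mathcal E')-\operatorname{tr}(O_{\mathcal E'}\sigma_{\mathcal E})\big|\le v/4\qquad\text{for all }\mathcal E,\mathcal E'\in\mathcal F_n.$$

Draw $\mathcal E,\mathcal E'$ independently from $\mu$ and run the model on $\mathcal E$. Then

$$\mathbb E\,h(\mathcal E)-\mathbb E\,h(\mathcal E')\ge\mathbb E\operatorname{tr}\big(O_{\mathcal E}(\sigma_{\mathcal E}-\bar\sigma)\big)-\frac v2=\frac v2 .$$

If the model is run on $\bar{\mathcal E}$ instead, the two expectations are equal.

For each fixed experiment $e$, Pinsker's inequality gives $\mathbb E_\mu\mathrm{TV}(p^e_{\mathcal E},p^e_{\bar{\mathcal E}})\le\sqrt{I_{\rm acc}(\mu)/2}$. Apply (C1) with $\mathcal G=\bar{\mathcal E}$, under which the experiments are independent of $\mathcal E$. Replacing $\mathcal E$ by $\bar{\mathcal E}$ then changes each of the two expectations by at most $N\sqrt{I_{\rm acc}(\mu)/2}$. Therefore

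$$I_{\rm acc}(\mu)\ge\frac{v^2}{8N^2},$$

which gives (iii).

**(iii) implies (i).** Fix a task and an optimal quantum model with $Q=N_Q$ queries. Put $\chi_0=1/(288Q^2)$ and $\iota=1/p(n,1/\chi_0)$. By (iii), every prior with $I_{\rm acc}(\mu)<\iota$ has $\chi(\mu)<\chi_0$.

For such a prior, let $\psi$ be the probe that Lemma 1 assigns to $\bar{\mathcal E}$. The Holevo information at $\psi$ equals the mean relative entropy of $\mathcal E(\psi)$ with respect to $\bar{\mathcal E}(\psi)$. Lemma 1 and the quantum Pinsker inequality give

$$\mathbb E_\mu\|\rho_{\mathcal E}-\rho_{\bar{\mathcal E}}\|_1\le Q\,\mathbb E_\mu\|\mathcal E(\psi)-\bar{\mathcal E}(\psi)\|_1\le Q\sqrt{2\chi_0}=\frac1{12}.$$

Lemma 4 now yields

$$N_C\le\big\lceil100\log|\mathcal F_n|\;p(n,288N_Q^2)\big\rceil,$$

which is polynomial in $n$ and $N_Q$. ∎
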